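# MAX POOLING IS UNIVERSAL UNDER NUISANCE MULTIPLICITY, AND DETERMINANTS ARE ITS HARDEST CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multiple-instance learning (MIL), the number of times an instance is repeated is often irrelevant to the label. We determine how much any pooling operator can gain over max pooling on such tasks. Suppose that a randomized network with $R$ layers of arbitrary commutative pooling, and $S$ pooled bits in total, solves a multiplicity-independent task on bags with at most $J$ distinct instances. We prove that $Rk$ max-pooling layers with $\widetilde O(SJ^{1/k})$ heads each solve the same task, for every $k\le\log J$. The original network need only be correct up to multiplicity $J^{O(k)}$, while its simulation is exactly invariant under all replications. The exponent $1/k$ is optimal for every fixed $R$ and $k$, and layers of Gram determinants attain it. Finally, we show that the pairwise kernel determinant of DENO lies beyond this class: on near-redundant bags, pooling networks of any depth need polynomial size even to find its sign.

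## 1 INTRODUCTION

A MIL model compresses a bag of instances into a short summary. When repetition is an artifact of sampling, its prediction should depend only on which instances occur. The paper introducing DENO (Anonymous, 2026) calls this *nuisance multiplicity*. It notes that max pooling ignores exact duplicates while mean and attention pooling do not, and it proposes a log-determinant operator that is invariant under uniform, but not selective, replication. This raises a basic design question. Once a model must withstand selective replication, what can sums, attention or determinants do that max pooling cannot?

It is well understood that max pooling retains the underlying set of a bag and discards its counts (Qi et al., 2017; Xu et al., 2019). Encoding that set takes width linear in $J$, however, so this says nothing about narrow networks. Known width bounds concern, for example, universal approximation (Syed et al., 2026), and MaxSketch shows that a few maxima solve one particular task, robust distinct counting (Tsikouras et al., 2026).

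The closest results come from sketching. Li et al. (2014) reduce one-pass turnstile algorithms to linear sketches, and Khanna et al. (2025) sharpen this for scale-invariant problems. Assadi et al. (2021) compare linear and OR queries for two specific problems. Cohen et al. (2024) attack one-round cardinality sketches through small determining subsets, using random values of widely separated magnitudes to handle linear sketches. Our replication scheme uses a similar device. To our knowledge, no earlier simulation covers arbitrary tasks, arbitrary aggregators and adaptively chosen layers.

We introduce a *surrogate run* of a given network. Instances receive random multiplicities on $k$ different scales. Almost every light instance can then be exchanged for a small change in the multiplicities of heavier ones, without altering any pooled value. Max pooling retrieves the few exceptions. The difficulty is that later layers depend on earlier pooled values, so the exchanges depend on the very multiplicities they alter. We resolve this by proving that the whole sequence of exchanges is an injective map, which therefore nearly preserves the uniform distribution. To count the exceptions we use the sampling argument of Clarkson (1995) and Gärtner & Welzl (2001), with a standard sample-compression union bound.

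Our contributions are threefold. First, max pooling simulates every pooling network on every multiplicity-independent task. Second, the resulting trade-off between depth and width has the optimal exponent, with determinants as the extremal case. Third, DENO's full pairwise kernel provably escapes these limits.

## 2 SIMULATING POOLING NETWORKS BY MAX POOLING

### 2.1 Problem Setup and Pooling Networks

Let $\mathcal X$ be a finite set of instances, each described by $b$ bits. A bag is a multiplicity vector $\nu\in\mathbb N^{\mathcal X}$. We write $\delta_x$ for one copy of $x$, and $\mathbf 1_U$ for one copy of each element of $U$. Throughout, $\log$ is binary and $C$ denotes a sufficiently large absolute constant.

A *pooling operator* of width $s\ge1$ is a map $\pi:\mathbb N^{\mathcal X}\to\{0,1\}^s$ such that

$$\pi(\nu)=\pi(\nu')\quad\Longrightarrow\quad\pi(\nu+u)=\pi(\nu'+u)\quad\text{for every bag }u.\tag{1}$$

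Any rule that encodes instances separately and combines the codes by a commutative, associative operation satisfies (1). Sums are accumulated exactly in fixed point, modulo a sufficiently large number.

A *pooling network* of depth $R$ draws a seed $\omega$ and computes $\tau_r=\pi_r(\nu)$ for $r=1,\dots,R$. The operator $\pi_r$ has a fixed width but may otherwise depend arbitrarily on $\omega,\tau_1,\dots,\tau_{r-1}$. The output is a function of $\omega$ and the *transcript* $\tau=(\tau_1,\dots,\tau_R)$. The *size* $S$ is the sum of the widths.

At finite precision, this covers mean, max, log-sum-exp and attention pooling (Ilse et al., 2018), stacked Deep Sets (Zaheer et al., 2017), and inducing-point attention (Lee et al., 2019). It also covers low-rank determinantal pooling, since a kernel $G_{ij}=\langle\phi_i,\phi_j\rangle$ satisfies $\det(I+G)=\det(I+\sum_i\phi_i\phi_i^\top)$.

A *max head* is a total order on $\mathcal X$ and returns the highest instance present. This is scalar max pooling of a $b$-bit rank. A *max-pooling network* has a fixed number of heads in each layer, with orders chosen from the seed and the earlier outputs. It is exactly invariant under selective replication.

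A *multiplicity-independent task* assigns a set of valid outputs to each nonempty $B\subseteq\mathcal X$ with $|B|\le J$. This includes classification, approximation and promise problems. A network solves the task with error $\eta$ *up to multiplicity $K$* if, on every bag with such a support and entries at most $K$, its output is valid with probability at least $1-\eta$. The network may use counts freely in its internal computation.

### 2.2 Graded Replication

Fix integers $k\ge1$ and $Q\ge2J$. Give each instance an independent *level* $\lambda(x)\in\{1,\dots,k\}$ with

$$\Pr(\lambda(x)\le j)=J^{(j-k)/k}.\tag{2}$$

The *graded replication* of $B$ has, given the levels, independent multiplicities

$$\nu(x)\sim\operatorname{Unif}\{1,\dots,Q^{k-\lambda(x)}\},\qquad x\in B.\tag{3}$$

Low levels are rare and heavy. The replication is independent of $\omega$, so a correct network remains correct on it.

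### 2.3 The Surrogate Run

Write $\Pi_r=(\pi_1,\dots,\pi_r)$ for the operators selected by $\omega,\tau_1,\dots,\tau_{r-1}$, and let $\Pi_0$ be constant. Each $\Pi_r$ satisfies (1).

An *$r$-certificate* for an instance $y$ over a set $Z$ is a pair of bags $(u,v)$, supported on $\{z\in Z:\lambda(z)<\lambda(y)\}$, such that

$$\Pi_r(\delta_y+u)=\Pi_r(v),\qquad u(z),\,v(z)\le(2J)^{\lambda(y)-\lambda(z)}.\tag{4}$$

The surrogate run starts with $Z=\varnothing$ and $\widehat\nu=0$. Round $r=1,\dots,R$ has three steps.

1. **Retrieve.** Set $Z'=Z$. For $j=1,\dots,k$ in turn, add to $Z$ every $y\in B\setminus Z$ of level $j$ that has no $r$-certificate over $Z$.
2. **Insert.** For each $y\in Z\setminus Z'$, take its lexicographically first $(r-1)$-certificate $(u_y,v_y)$ over $Z'$, and set
$$\widehat\nu\leftarrow\widehat\nu+\nu(y)(\delta_y+u_y-v_y).\tag{5}$$
3. **Pool.** Set $\tau_r=\pi_r(\max\{\widehat\nu,0\})$.

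Step 2 is well defined. In the first round, $(0,0)$ is a certificate. After round $r$, every element of $B\setminus Z$ has an $r$-certificate over $Z$.

The run accesses $B$ only through $Rk$ *retrieval steps*. Each asks for the intersection of $B$ with a set determined by the randomness and the earlier answers.

### 2.4 Theoretical Guarantees

**Arbitrary aggregators.** Let $J\ge2$, let $1\le k\le\log J$ be an integer, and let $0<\varepsilon<1/2$. Put

$$Q=\lceil12J^3/\varepsilon\rceil,\qquad t=\left\lceil CJ^{1/k}\bigl(S\log^2J+\log(1/\varepsilon)\bigr)\right\rceil.$$

**Theorem 1 (Universality of Max Pooling).** *For every pooling network of depth $R$ and size $S$, there is a max-pooling network with*

$$\boxed{Rk\text{ layers and }\lceil t\ln(3J/\varepsilon)\rceil\text{ heads per layer}}$$

*whose output on any support $B$, $|B|\le J$, is within total variation $\varepsilon$ of the given network's output on the graded replication of $B$. The same holds with $2kt$ layers of one head each.*

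*In particular, if the given network solves a multiplicity-independent task with error $\eta$ up to multiplicity $Q^{k-1}$, these max-pooling networks solve it with error $\eta+\varepsilon$ for all multiplicities.*

Correctness under replication is essential. On bags without duplicates, one pooled bit gives the parity of $|B|$. Max pooling needs $\Omega(J)$ heads for this, since $H$ heads notice the deletion of a random one of $J$ instances with probability at most $H/J$.

An *OR query* asks whether $B$ meets a chosen subset of $\mathcal X$. It is a pooling operator of width one. Conversely, binary search evaluates a max head with $b$ OR queries. Taking $k=\lfloor\log J\rfloor$ and $\varepsilon=1/12$ in Theorem 1 gives the following.

**Corollary 1 (Characterization of Pooling Size).** *If a pooling network of size $S$ solves a multiplicity-independent task with error $1/4$ up to multiplicity $J^{C\log J}$, then $O(bS\log^3J)$ adaptive randomized OR queries solve it with error $1/3$. Conversely, $q$ OR queries form a pooling network of size $q$.*

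Every randomized OR-query lower bound therefore transfers to all pooling architectures, at every depth. It also transfers to multi-pass linear sketches, which are pooling networks.

**Determinants.** The extra depth in Theorem 1 cannot be avoided. Call a layer *determinantal* if it pools Gram matrices $\sum_x\nu(x)\phi(x)\phi(x)^\top$ and uses only their determinants.

**Theorem 2 (Determinants Are Extremal).** *For all $J\ge2$, $R,K\ge1$ and $1\le k\le\log J$, there is a multiplicity-independent task that $R$ determinantal layers of total size $R\log^{O(1)}(JK)$ solve without error up to multiplicity $K$. Every max-pooling network of depth at most $Rk$ that solves it with error $1/3$ has at least*

$$\boxed{\frac{J^{1/k}}{CR^2\log^7J}\text{ heads in total}.}$$

For networks of polylogarithmic size, Theorems 1 and 2 together show that replacing a general pooling layer costs $\Theta(\log J/\log\log J)$ max-pooling layers in the worst case.

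**Pairwise kernels.** For a bag of $N$ instances counted with multiplicity, DENO forms a Gaussian kernel $G$, its degrees $d_i=\sum_jG_{ij}$, and $L_{ij}=G_{ij}/\sqrt{d_id_j}$. With $D_\pm=\operatorname{diag}(\exp(\pm e_i/4))$, its determinantal evidence is

$$\mathcal A(L,e)=2\bigl[\log\det(I+D_+LD_+)-\log\det(I+D_-LD_-)\bigr].$$

**Theorem 3 (DENO Cannot Be Pooled).** *For all large $N$, there are a bandwidth and a family of bags of size at most $N$, with representations of dimension $O(\log^2N)$, such that:*

1. *Each bag splits into near-redundant groups with common evidence $a_j=\pm1$. All but an $o(1)$ fraction of the groups have the same sign, and $\mathcal A(L,e)=(1+o(1))\sum_ja_j$.*
2. *Any pooling network, of any depth, that finds the sign of $\mathcal A(L,e)$ with probability $2/3$ on each of these bags has size at least $N^{1/100}$.*

On these bags, DENO recovers an overwhelming source-level majority that no small pooling network detects.

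## 3 DISCUSSION AND CONCLUSION

When multiplicity is a nuisance, replacing max pooling by a richer pooling operator can save a logarithmic factor in depth, but at most a factor $O(b\log^3J)$ in optimal total size. Determinants realize the full saving in depth. Larger gains require leaving the pooling model, as DENO's pairwise kernel does.

These results measure pooled information. They do not assert that the simulating heads are efficient to compute or easy to learn. The model treats identical instances identically, so it excludes positional encodings, independent per-copy noise and order-dependent rounding. We have not optimized the multiplicity range, the logarithmic factors or the exponent $1/100$.

## A PROOFS OF THEORETICAL GUARANTEES

### A.1 Dependence and Correctness of the Surrogate Run

Let $\Pi$ be a map on bags with at most $2^S$ values. Say that $y$ *depends on* a set $T$ under $\Pi$ if

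$$\Pi(\delta_y+\mathbf 1_U)=\Pi(\mathbf 1_V)\quad\text{for some }U,V\subseteq T.$$

Every element of $T$ depends on $T$, and dependence is preserved when $T$ grows.

**Lemma 1 (Small Cores).** *Every set $T$ with $|T|\le J$ has a subset $T_0$, called a core, such that $|T_0|\le h:=2S(1+\log J)$ and every element of $T$ depends on $T_0$.*

*Proof.* Call $y$ *essential* in a set $F\ni y$ if it does not depend on $F\setminus\{y\}$. If $U,V\subseteq F$ satisfy $\Pi(\mathbf 1_U)=\Pi(\mathbf 1_V)$, no element of $U\setminus V$ or $V\setminus U$ is essential. Distinct sets of essential elements therefore have distinct values, so $F$ has at most $S$ essential elements.

If $|T|\le2S$, take $T_0=T$. Otherwise choose a uniform $2S$-subset $T_1\subset T$ and a uniform $y\in T\setminus T_1$. Given $F=T_1\cup\{y\}$, the element $y$ is uniform in $F$. It thus fails to depend on $T_1$ with probability at most $S/(2S+1)<1/2$.

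Hence, for some $T_1$, fewer than half of the elements of $T$ fail to depend on $T_1$. Put $T_1$ in the core and repeat on those elements. This ends within $1+\log J$ steps. ∎

Write $B_{<j}=\{x\in B:\lambda(x)<j\}$.

**Lemma 2 (Surrogate Run).** *Fix $\omega$, a set $B$ with $|B|\le J$, any level function $\lambda$, and $Q\ge2J$. Draw $\nu$ as in (3).*

*(a) The surrogate transcript is within total variation $4J^3/Q$ of the true transcript on $\nu$.*

*(b) An instance $y$ retrieved in round $r$ does not depend on $B_{<\lambda(y)}$ under $\Pi_r$.*

*Proof of (a).* Extend the run by an imaginary round $R+1$. It inserts every remaining $y\in B\setminus Z$ by (5), using its first $R$-certificate over $Z$. The result is

$$\nu^*=\sum_{y\in B}\nu(y)(\delta_y+u_y-v_y).\tag{6}$$

We show that, on most of the box (3), the map $\nu\mapsto\nu^*$ stays in the box, produces a bag whose true transcript is the surrogate transcript, and is injective.

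*The map stays in the box.* Certificates do not affect instances of level $k$. For $z$ of level $i<k$, the total amount added by certificates, and likewise the total subtracted, is at most

$$J\max_{j>i}Q^{k-j}(2J)^{j-i}=2J^2Q^{k-i-1}=:\Delta_i.$$

Call $\nu$ *interior* if $\Delta_i<\nu(z)\le Q^{k-i}-\Delta_i$ for all such $z$. This fails with probability at most $J\cdot4J^2/Q$. For interior $\nu$, the vector $\nu^*$ lies in the box.

*The transcripts agree.* Let $\nu$ be interior. Perform (5) as $\nu(y)$ successive additions of $\delta_y+u_y-v_y$. The bag $v_y$ is supported on previously inserted instances, whose initial multiplicities exceed everything ever subtracted from them. Thus $\widehat\nu\ge v_y$ before each addition. In round $r$, (1) and (4) give

$$\Pi_{r-1}\bigl((\widehat\nu-v_y)+\delta_y+u_y\bigr)=\Pi_{r-1}(\widehat\nu).$$

Insertions therefore preserve all earlier pooled values. By induction, $\Pi_r(\widehat\nu)=(\tau_1,\dots,\tau_r)$ after round $r$, and finally $\Pi_R(\nu^*)=\tau$. On input $\nu^*$, the network selects these same operators, one after another. Its true transcript is therefore $\tau$.

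*The map is injective on interior vectors.* We have just seen that $\nu^*$ determines $\tau$. The retrieved sets and the chosen certificates depend on $\nu$ only through $\tau$, so they are determined as well. With the certificates fixed, (6) is a linear system for $\nu$. Ordered by level, it is triangular with unit diagonal. Hence $\nu^*$ determines $\nu$.

Extend this injection to a permutation $\Psi$ of the box. Then $\Psi(\nu)$ is uniform, and its true transcript equals the surrogate transcript of $\nu$ whenever $\nu$ is interior. This proves (a).

*Proof of (b).* Consider level $j=\lambda(y)$ in round $r$, and write $\sim$ for equality under $\Pi_r$. At this point, every $x\in B_{<j}$ has a relation $\delta_x+u_x\sim v_x$. If $x\notin Z$, use an $r$-certificate. If $x\in Z$, use $(0,\delta_x)$.

Suppose that $\delta_y+\mathbf 1_U\sim\mathbf 1_V$ with $U,V\subseteq B_{<j}$. Set

$$u=\sum_{x\in U}v_x+\sum_{x\in V}u_x,\qquad v=\sum_{x\in V}v_x+\sum_{x\in U}u_x.$$

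Repeated use of (1) gives

$$\delta_y+u\ \sim\ \delta_y+\mathbf 1_U+\sum_Uu_x+\sum_Vu_x\ \sim\ \mathbf 1_V+\sum_Uu_x+\sum_Vu_x\ \sim\ v.$$

Both $u$ and $v$ are supported on $Z\cap B_{<j}$. Their entries at $z$ are sums of at most $2J$ terms, each at most $(2J)^{j-1-\lambda(z)}$. Thus $(u,v)$ is an $r$-certificate, and $y$ is not retrieved. ∎

### A.2 Universality of Max Pooling

*Proof of Theorem 1.* Fix $B$ and $\omega$, and let $w=J^{1/k}$. Each $\tau\in\{0,1\}^S$ selects a full tuple of operators, which we denote by $\Pi^\tau$.

We claim that, with probability at least $1-\varepsilon/3$ over the levels, the following holds simultaneously for all $\tau$ and $j$:

$$\#\{y\in B:\lambda(y)=j,\ y\text{ does not depend on }B_{<j}\text{ under }\Pi^\tau\}\le t.\tag{7}$$

The number of level-1 elements of $B$ is binomial with mean at most $w$. It exceeds $t$ with probability at most $(ew/t)^t\le e^{-t}$.

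Now let $j\ge2$. For each $\tau$ and each $T_0\subseteq B$ with $|T_0|\le h$, let $F(\tau,T_0)$ be the set of elements of $B$ that do not depend on $T_0$ under $\Pi^\tau$. These sets are defined without reference to the levels.

If (7) fails, take $T_0$ to be a core of $B_{<j}$. Then $F(\tau,T_0)$ has no element of level below $j$, but more than $t$ elements of level $j$. For a fixed set $F$, condition on which of its elements have level at most $j$. By (2), each of them independently has level below $j$ with probability $1/w$. The event just described thus has probability at most $e^{-t/w}$. The total failure probability is at most

$$k\,2^S(J+1)^he^{-t/w}\le\varepsilon/3,$$

which proves the claim.

Dependence under $\Pi^\tau$ implies dependence under each of its prefixes. By Lemma 2(b) and (7), every retrieval step returns at most $t$ instances.

The simulator includes $\omega$, and levels and multiplicities for all of $\mathcal X$, in its seed. It implements a request for $B\cap A$ by one layer of $\lceil t\ln(3J/\varepsilon)\rceil$ heads. Each head ranks $A$ above its complement and orders $A$ uniformly at random. When $|B\cap A|\le t$, a given element is missed with probability at most $\varepsilon/(3J)$. The run retrieves at most $J$ elements, so all steps succeed except with probability $\varepsilon/3$.

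Alternatively, single heads can return the requested elements one at a time, with one further head per step to detect that none remain. This uses at most $kt+Rk\le2kt$ heads, since $R\le S\le t$.

In either case, apply the original output map to $\omega$ and the surrogate transcript. Lemma 2(a) contributes a final error of at most $4J^3/Q\le\varepsilon/3$. ∎

### A.3 Determinants Are Extremal

The construction combines pointer chasing with layers that hide one another, in the spirit of Karp et al. (1988). Lemma 3 is a weak analogue of the subspace-sampling theorem of Klartag & Regev (2011), with a direct proof.

We use Gaussian hypercontractivity (Nelson, 1973) in the following form. If $x,x'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, and $A$ has Gaussian measure $p$, then

$$\Pr(x\in A,\ x'\in A)\le p^{2/(1+|\rho|)}.\tag{8}$$

Set $q=\lceil9\ln J\rceil$ and $m=\lceil6\ln^3J\rceil$. Let $w=2^g$ be the largest power of two with $2Rqm\,w^k\log J\le J$. We may assume that $J$ is large and that $w$ exists and is at least $8$. Otherwise the claimed bound is below one, and any nonconstant task solved by a single determinant suffices.

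Choose unit vectors $s_1,\dots,s_J\in\mathbb R^m$, beginning with the standard basis, whose pairwise inner products are at most $1/\ln J$ in absolute value. By Hoeffding's inequality, normalized random sign vectors complete the basis in this way with positive probability.

For $m\le n\le J$, an *$n$-cloud* in $\mathbb R^d$ consists of the vectors $\Gamma_as_i$ with $a\le q$ and $i\le n$, where the $\Gamma_a$ are independent standard Gaussian $d\times m$ matrices. Every point of the cloud is standard Gaussian, and the cloud spans at most $qm$ dimensions.

**Lemma 3 (Clouds Hide Gaussian Points).** *Fix a measurable score on $\mathbb R^d$. An independent standard Gaussian vector scores strictly above every point of an $n$-cloud with probability at most $2/n$.*

*Proof.* Choose a set $A$ of Gaussian measure $1/n$ whose points score at least as high as all points outside it. Let $W=\#\{i\le n:\Gamma_1s_i\in A\}$. Then $\mathbb EW=1$, and (8) gives

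$$\mathbb EW^2\le1+n^{2/\ln J}\le1+e^2<9.$$

Thus $\Pr(W>0)\ge1/9$, and the whole cloud misses $A$ with probability at most $(8/9)^q\le1/n$. The new vector lies in $A$ with probability $1/n$. Outside these two events, it does not score strictly above the cloud. ∎

*Proof of Theorem 2.*

**The distribution.** A *block of height $p$* lives in dimension $d=pqm+1$. It contains independent $mw^i$-clouds for $i=p,\dots,1$ and stores a fair bit. If the bit is one, it also contains a *witness*, an independent standard Gaussian vector. The block has at most $2qmw^p$ points. Almost surely, it spans $\mathbb R^d$ exactly when its bit is one.

A *cell* consists of $g$ independent blocks, so it stores a uniform address in $\{1,\dots,w\}$. Stage 1 has one cell, with blocks of height $k$. Each of stages $2,\dots,R$ has $w$ cells, with blocks of height $k-1$. All cells are independent, and there are at most $2Rgqmw^k\le J$ points.

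An instance is a clipped and rounded vector, tagged by its stage, cell and block. Starting at stage 1, follow each stored address to a cell of the next stage. The *answer* is the address stored in the last visited cell.

**The determinantal network.** A block with bit one contains $d$ independent Gaussian vectors: the witness and the columns of its matrices. Their absolute determinant is a product of $d$ Gram–Schmidt distances, each smaller than $\alpha$ with probability at most $\alpha$. Put $\theta=(200Jd)^{-d}$. With probability at least $0.99$, all vectors have norm at most $J$ and all these determinants have absolute value at least $\theta$. Call such an outcome *regular*.

Clip coordinates to $[-J,J]$ and round them to $O(d\log(JK))$ bits. On regular outcomes, this changes every $d\times d$ minor by at most $\theta/(4(JK)^{d/2})$. By Cauchy–Binet, for any multiplicities between $1$ and $K$, each block satisfies

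$$\det\sum_x\nu(x)xx^\top\ \begin{cases}\ge\theta^2/2&\text{if its bit is one},\\ \le\theta^2/16&\text{if its bit is zero}.\end{cases}$$

One layer of $g$ determinants therefore reads an address, and $R$ layers find the answer. Their total size is $R\log^{O(1)}(JK)$. The task is to output the answer on supports arising from regular outcomes. Any output is valid on other supports.

**The lower bound.** Fix the seed of a max-pooling network with $Rk$ layers, $H_i$ heads in layer $i$, and $H$ heads in total. Let $B$ be the random support.

Split each visited cell into groups: first the largest clouds of its blocks, then the next largest, and so on, with its witnesses last. Listing these groups stage by stage gives $P_1,\dots,P_{Rk+1}$. Let $B_i$ be the support obtained by omitting $P_i$ and the later groups *of the same cell*.

Let $E_i$ be the event that the runs on $B$ and $B_i$ agree in their first $i-1$ layers. The event $E_1$ is certain. On $E_i$, the two runs use the same heads through layer $i$. We bound $\Pr(E_i\setminus E_{i+1})$ in two cases.

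*Case 1: $P_i$ consists of $mw^j$-clouds.* Here $B_i\subseteq B_{i+1}\subseteq B$, so on $E_i$ all three runs agree before layer $i$. The runs on $B$ and $B_{i+1}$ can then differ at layer $i$ only if, for some head and some block, a later point of that block outranks its entire $mw^j$-cloud.

The heads of the run on $B_i$ are independent of the omitted vectors. Each block has at most $2qmw^{j-1}$ later points. Lemma 3 gives

$$\Pr(E_i\setminus E_{i+1})\le H_i\,g\cdot2qmw^{j-1}\cdot\frac2{mw^j}=\frac{4gqH_i}{w}.$$

*Case 2: $P_i$ consists of witnesses.* Now $B_{i+1}$ omits the whole next visited cell. The address of that cell is uniform and independent of $B_i$. Hence the run on $B_i$ returns an instance of that cell with probability at most $H/w$.

Suppose that it does not, and that $E_i$ holds. Then no head in the first $i$ layers returns such an instance on $B$ either, because that instance would also be the maximum over $B_i$. Omitting the cell leaves these layers unchanged. Thus $\Pr(E_i\setminus E_{i+1})\le H/w$.

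Altogether, $E_{Rk+1}$ fails with probability at most $H(4gq+R)/w$. When it holds, the output equals the output on $B_{Rk+1}$, which is independent of the answer. Averaging over the seed, a network with error $1/3$ must satisfy

$$0.99\cdot\frac23\le\frac1w+\frac{H(4gq+R)}w.$$

Hence $H\ge w/(8gq+2R)$. Since $gq=O(\log^2J)$ and $w\ge J^{1/k}/(CR\log^5J)$, the theorem follows. ∎

### A.4 DENO Cannot Be Pooled

The use of expansion here is modeled on near-neighbor lower bounds (Panigrahy et al., 2010). Let $\gamma$ be standard Gaussian measure and $\overline\Phi$ its one-dimensional upper tail.

We use the following inequality of Borell (1985). Let $\mu,x$ be jointly Gaussian standard vectors with cross-covariance $\rho I$, where $0\le\rho<1$. If $\gamma(E)=\overline\Phi(s)$ and $\gamma(A)=\overline\Phi(u)$, then

$$\Pr(\mu\in E,\ x\in A)\le\Pr(\mu_1\ge s,\ x_1\ge u).\tag{9}$$

A *cluster* consists of $n$ vectors $(\sqrt{48}\,\mu+\xi^{(i)})/7$, where $\mu,\xi^{(1)},\dots,\xi^{(n)}$ are independent standard Gaussians.

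**Lemma 4 (Cluster Expansion).** *If $\gamma(A)\ge1/(100n)$, a cluster meets $A$ with probability at least $n^{-3/4-o(1)}$, uniformly in $A$ and the dimension.*

*Proof.* Shrink $A$ to measure $1/(100n)=\overline\Phi(u)$. Then $u=(1+o(1))a$, where $a=\sqrt{2\ln n}$. For one cluster point $x=(\sqrt{48}\,\mu+\xi)/7$, put

$$F(\mu)=\Pr(x\in A\mid\mu),\qquad E=\{F\ge1/n\}.$$

The hitting probability is

$$\mathbb E[1-(1-F)^n]\ge\tfrac12\mathbb E\min\{1,nF\}=\tfrac12\bigl[\gamma(E)+n\Pr(\mu\notin E,\ x\in A)\bigr].$$

Let $s_0=\sqrt3a/2$. If $\gamma(E)\ge\overline\Phi(s_0+1)=n^{-3/4-o(1)}$, we are done. Otherwise (9), together with $\sqrt{48}\,s_0=6a$, gives

$$\Pr(\mu\notin E,\ x\in A)\ge\Pr(s_0\le\mu_1\le s_0+1)\Pr(\xi_1\ge7u-6a)=n^{-7/4-o(1)}.\qquad∎$$

*Proof of Theorem 3.*

**The bags.** Take $n=\lfloor N^{2/15}\rfloor$ and dimension $d=\lceil\ln^2n\rceil$. The background $T$ consists of $\lceil n^{5/6}\rceil$ independent clusters with evidence $+1$ and equally many with evidence $-1$. For $\sigma=\pm1$, let $Y_\sigma$ consist of $n$ independent standard Gaussian points with evidence $\sigma$, each forming its own group. Clip coordinates to $[-n,n]$ and round them to multiples of $1/n$.

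There are $J=O(n^{11/6})$ points. Use (3) on $T\cup Y_\sigma$ with $k=2$, $Q=400J^3$, level 1 on $T$, and level 2 elsewhere. The bag has size $O(n^{22/3})\le N$, and the points of $Y_\sigma$ have multiplicity one.

By chi-square concentration, with probability $1-o(1)$ all squared distances between the generated points are $(2+o(1))d/49$ within a cluster and $(2+o(1))d$ between groups. Our family consists of these outcomes.

**The DENO score.** Choose the squared bandwidth to be $d/(8\ln n)$. Kernel entries are then at least $n^{-8/49-o(1)}$ within a cluster and at most $n^{-8+o(1)}$ between groups.

Whatever its multiplicities, each cluster contributes at most $n^{8/49+o(1)}$ to $\operatorname{tr}L=\sum_i1/d_i$. Since $5/6+8/49<1$, the background block $L_{TT}$ has trace $o(n)$. The block $L_{YY}$ is $I+o(1)$ in operator norm, because the bag has size $O(n^{22/3})$.

For a positive semidefinite matrix $M$, the Schur complement of $I+M_{YY}$ in $I+M$ lies between $I$ and $I+M_{TT}$. Hence

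$$0\le\log\det(I+M)-\log\det(I+M_{YY})\le C\operatorname{tr}M_{TT}.$$

Apply this to $M=D_\pm LD_\pm$. With the natural logarithms used in DENO's definition,

$$\mathcal A(L,e)=2n\ln\frac{1+\exp(\sigma/2)}{1+\exp(-\sigma/2)}+o(n)=\sigma n+o(n).$$

Also $\sum_ja_j=\sigma n$, which proves part 1.

**The lower bound.** Suppose that $S<N^{1/100}=n^{0.075+o(1)}$, and fix $\omega$ and $\sigma$. Consider a transcript $\tau$ and a set $I$ of at most $h$ indices of background points with evidence $\sigma$. Let $A(\tau,I)\subseteq\mathbb R^d$ contain the vectors whose rounded instance, with evidence $\sigma$, does not depend on those points under $\Pi^\tau$.

At least $n^{5/6}-h$ clusters of sign $\sigma$ contain none of these indices, and they are independent of $A(\tau,I)$. If $\gamma(A(\tau,I))\ge1/(100n)$, Lemma 4 shows that they all miss it with probability at most $\exp(-n^{1/12-o(1)})$. The number of pairs $(\tau,I)$ is at most

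$$2^S(J+1)^h\le\exp(n^{0.075+o(1)}).$$

Since $0.075<1/12$, with probability $1-o(1)$ every set $A(\tau,I)$ missed by all clusters of sign $\sigma$ has measure below $1/(100n)$.

Now let $\tau$ be the surrogate transcript on $T$ alone. Let $I$ index a core, under $\Pi^\tau$, of the background instances of sign $\sigma$. All those clusters miss $A(\tau,I)$, and this set is independent of $Y_\sigma$. With probability at least $0.99-o(1)$, every element of $Y_\sigma$ therefore lies outside $T$ and depends on $T$ under $\Pi^\tau$.

On this event, Lemma 2(b) and induction on the rounds show that the surrogate run on $T\cup Y_\sigma$ retrieves no element of $Y_\sigma$. It coincides with the run on $T$.

By Lemma 2(a), the true transcript for either sign is thus within total variation $0.02+o(1)$ of one common distribution. For a uniform sign $\sigma$, the network succeeds with probability at most $0.52+o(1)$. This is below $2/3$ for large $N$, which proves part 2. ∎
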